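# Strategyproof Data-Sharing Between Competitors with Indivisible Datapoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colin-Mourre, Garrido-Lucero and Loiseau showed that firms competing on model precision admit a Pareto-optimal and strategyproof data-sharing contract, provided that precision is concave and datapoints can be split into fractions. We determine how much of this survives for deterministic contracts that allocate whole datapoints. If dataset sizes are not capped, then in every market the only strategyproof contract is the one that shares nothing. Under a known cap $M$, and for regular precision functions (a class containing power laws), we locate up to constant factors the dataset size at which sharing becomes possible. It is $M^{2/3}$ for the precision $t/(t+1)$. When all firms are well below this size, no individually rational and strategyproof contract shares anything. When all are well above it, one such contract recovers almost all of the fractional gain. For regular precision and no cap, an individually rational contract that merely meets the known approximate guarantee for rounding never gives a firm more than seven datapoints. Finally, if truth-telling need only be an ex post equilibrium, a Pareto-optimal and individually rational contract exists for every concave precision function if and only if there are two firms and the clients' sensitivity $r$ is at most $1$.

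## 1 Introduction

A firm that pools its training data with its competitors improves its own model, but it also improves theirs. It may therefore prefer to keep part of its dataset out of the pool and still train on it privately. A data-sharing contract has to remove this temptation without giving up the gains from sharing.

Colin-Mourre, Garrido-Lucero and Loiseau (2026), henceforth CGL, show that this can be done. Their equal-gain contract $H$ multiplies all precisions by the same factor. It is Pareto-optimal, it benefits every firm, and it is strategyproof when precision is concave in the amount of data. However, $H$ allocates fractions of datapoints. For its rounded versions, CGL prove that a lie multiplies profit by at most $(P(n_{\min})/P(n_{\min}-1))^{4r+2}$. Here $P$ is the precision function, $n_{\min}$ the smallest dataset and $r$ the clients' sensitivity to precision. Since this factor tends to $1$, one might expect that a more careful rounding, or a different contract, would restore the exact guarantees on large datasets. We show that in general no deterministic contract does.

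Earlier work on indivisible data gives little warning of this. Brânzei, Orlandi and Yang (2018) construct a truthful and Pareto-efficient mechanism for three competitors exchanging elements of a set. Hakim, Papadimitriou and Yannakakis (2026) study one-for-one exchange among agents who do not compete, and truthfulness survives in their discrete model. The closest negative results are due to Yang and Kandasamy (2026). For equally valued replicable goods with linear externalities, they give instances in which pairwise stability is incompatible with dominant strategies, or with truthful revelation of holdings. Our first impossibility needs no stability or efficiency requirement and holds in every market. Chen et al. (2020) study under-reporting with payments, and observe numerically that their desired mechanisms can cease to exist when possible dataset sizes are too disparate. Tsoy and Konstantinov (2023) and Tang et al. (2026) study which collaborations among competitors are stable. More broadly, interdependent values are known to restrict mechanisms without money (Che, Kim and Kojima, 2015; Feng, Niemeyer and Wu, 2023). Here interdependence alone is harmless, as $H$ shows, and the obstruction appears only together with indivisibility.

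**Contributions.** We keep the model of CGL and consider all deterministic contracts with integer allocations.

- Without a cap on dataset sizes, the null contract is the only strategyproof one, for every precision function and any number of firms (Theorem 2).
- Under a cap, and for regular precision, we identify a critical dataset size up to constant factors. Individually rational and strategyproof contracts share nothing when all firms are below it. When all firms are far above it, a contract that counts contributions in blocks is exactly strategyproof and nearly as profitable as $H$ (Proposition 3 and Theorem 4).
- For concave precision, we lower the exponent $4r+2$ to $2r$. In uncapped regular duopolies with no outside option, no Pareto-optimal contract has an exponent below $r^2/(4r+4)$. In any uncapped regular market, exponent $4r+2$ and individual rationality together limit every firm to seven datapoints (Theorem 5).
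- We determine exactly for which numbers of firms and sensitivities every concave precision function admits a Pareto-optimal, individually rational and ex post incentive compatible contract (Theorem 6). Even then, the gains can be forced to be arbitrarily unequal (Proposition 7).

**Outline.** Section 2 presents the model. Section 3 treats exact strategyproofness, Section 4 approximate strategyproofness, and Section 5 ex post incentives. Section 6 concludes. Proofs are in Appendices A, B and C.

## 2 Model

A **market** consists of $m\ge2$ firms, a continuous and strictly increasing **precision function** $P:\mathbb R_+\to[0,1]$, a sensitivity $r>0$ and an outside attractiveness $P_\varnothing\ge0$. When the firms hold $\mathbf N=(N_1,\dots,N_m)$ datapoints, the **market share** and **profit** of firm $i$ are

$$s_i(\mathbf N)=\frac{P(N_i)^r}{\sum_jP(N_j)^r+P_\varnothing},\qquad u_i(\mathbf N)=s_i(\mathbf N)\,P(N_i).$$

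An **endowment** $\mathbf n$ is a vector of positive integers. Following CGL, $n_{\min}=\min_i n_i$ and $n_{\max}=\sum_i n_i$. The **gain** of firm $i$ from an allocation $\mathbf z$ is $W_i(\mathbf n,\mathbf z)=\log\big(u_i(\mathbf n+\mathbf z)/u_i(\mathbf n)\big)$. We write $P_\infty=\lim_{t\to\infty}P(t)$ and $f=\log P$. If $P$ is concave, so is $f$.

We use four elementary facts, of which (i) and (iv) appear in CGL.

**Lemma 1.** *Let $\mathbf N,\mathbf N'$ be positive vectors and $g_j=f(N'_j)-f(N_j)$.*

*(i) $u_i$ is strictly increasing in $N_i$ and strictly decreasing in $N_j$ for $j\ne i$.*

*(ii) If $\bar g\ge\max(0,g_1,\dots,g_m)$, then $\log\big(u_i(\mathbf N')/u_i(\mathbf N)\big)\ge(r+1)g_i-r\bar g$.*

*(iii) $\log\big(u_i(\mathbf N')/u_i(\mathbf N)\big)\le(r+1)g_i-r\sum_js_j(\mathbf N)g_j$.*

*(iv) If $\mathbf N'\neq\mathbf N$ and $u_j(\mathbf N')\ge u_j(\mathbf N)$ for all $j$, then $N'_j>N_j$ for all $j$.*

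Some results require that returns to data decay at most polynomially.

**Definition 1.** $P$ is **regular** if it is concave, differentiable on $(0,\infty)$, and $t^\kappa\varphi(t)$ is non-decreasing on $[1,\infty)$ for some $\kappa>0$, where $\varphi=f'=P'/P$.

For regular $P$, the function $\varphi$ is positive, continuous and decreasing. The power laws $P(t)=1-(1+t)^{-\beta}$, $\beta>0$, are regular with $\kappa=2+\beta$, because $t^{1+\beta}P'(t)$ and $t/P(t)$ are non-decreasing. The case $\beta=1$ is the example $t/(t+1)$ of CGL.

### 2.1 Integer contracts

Firm $i$ declares, and sends to the pool, an integer number $\hat n_i\in[0,n_i]$ of datapoints. It keeps its whole dataset whatever it declares.

**Definition 2.** An allocation $\mathbf z\in\mathbb Z_{\ge0}^m$ is **feasible** at $\hat{\mathbf n}$ if $z_i\le\sum_{j\ne i}\hat n_j$ for all $i$. An **integer contract** is a deterministic map $x$, which may depend on the market, from declarations to feasible allocations. The **null contract** is $x\equiv\mathbf 0$.

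**Definition 3.** An integer contract $x$ is

- **strategyproof** if $u_i(\mathbf n+x(n_i,\hat{\mathbf n}_{-i}))\ge u_i(\mathbf n+x(\hat{\mathbf n}))$ for all $i$, all endowments $\mathbf n$ and all $\hat{\mathbf n}\le\mathbf n$;
- **ex post incentive compatible** if this inequality holds whenever $\hat{\mathbf n}_{-i}=\mathbf n_{-i}$;
- **individually rational** if $W_i(\mathbf n,x(\mathbf n))\ge0$ for all $i$ and $\mathbf n$;
- **Pareto-optimal** if, at every $\mathbf n$, no feasible integer allocation Pareto-dominates $x(\mathbf n)$.

Under a **cap** $M$, these properties are required only for endowments in $\{1,\dots,M\}^m$. There is no cap unless we say so.

The first notion is the one used by CGL. Their fractional contract $H$ is defined by

$$\frac{P(n_i+H_i(\mathbf n))}{P(n_i)}=\frac{P(n_{\max})}{P(\max_jn_j)}.$$

With two firms, a firm that declares $0$ gives its rival nothing, so either incentive notion implies individual rationality.

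## 3 Exact strategyproofness

Our first result assumes neither concavity, nor individual rationality, nor any form of efficiency.

**Theorem 2.** *In every market without a cap, the null contract is the only strategyproof integer contract.*

Full sharing benefits all firms when endowments are equal, so no integer contract is both strategyproof and Pareto-optimal.

The proof combines two observations. First, if its competitors are hiding very large datasets, a firm cares almost only about what it receives. Its allocation must therefore be non-decreasing in its own declaration. Second, a very large firm loses more from giving away one datapoint than it gains from all its competitors' data. It must therefore give nothing, and so it receives nothing. The contract $H$ avoids this conclusion because it charges a large firm a vanishing fraction of a datapoint.

### 3.1 Capped endowments

With a cap, strategyproofness can be restored by counting contributions in blocks. The blocks must be large enough that withholding one costs more than any rounding effect can return.

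**Definition 4.** Let $P$ be concave and let $1\le B\le L$ be integers. The **block contract** $X^{B,L}$ allocates nothing if some declaration is below $L$. Otherwise, let $a=\max_j\hat n_j$, let $T$ be the sum of the $m-1$ smallest of the numbers $B\lfloor\hat n_j/B\rfloor$, and let $\ell=f(a+T)-f(a)$. Firm $j$ receives

$$k(\hat n_j,\ell),\qquad\text{where } k(t,\ell)=\sup\{k\in\mathbb Z_{\ge0}: f(t+k)-f(t)\le\ell\}.$$

The function $k$ is non-decreasing in both arguments, and $k(a,\ell)=T$. Hence nobody receives more than $T$, and the allocation is feasible. On positive declarations, $X^{1,1}$ is $H$ rounded down.

**Proposition 3.** *Let $P$ be concave and let $B\le L\le M$ satisfy*

$$f(mM)-f(mM-B)\ \ge\ (2r+1)\big(f(L+1)-f(L)\big).\tag{1}$$

*Under cap $M$, the contract $X^{B,L}$ is strategyproof and individually rational. Moreover, whenever $n_{\min}\ge L$, every firm $i$ satisfies*

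$$W_i(\mathbf n,X^{B,L}(\mathbf n))\ge\Big(1-\frac{2B}{n_{\min}}\Big)W_i(\mathbf n,H(\mathbf n)).$$

Block contracts exclude small firms, and the next theorem shows that this is unavoidable when all firms are small. For regular $P$, define the **critical size** $\nu(M)$ as the unique $\nu\in[1,M]$ with

$$\varphi(\nu)=\nu\,\varphi(M).$$

At this size, one extra datapoint is worth as much to a firm as its entire dataset is worth to a firm at the cap.

**Theorem 4.** *For every market with regular $P$ there are $c_1,c_2>0$ such that, under every cap $M$:*

*(a) Every individually rational and strategyproof integer contract has $x(\mathbf n)=\mathbf 0$ at all endowments with $\max_in_i\le c_1\nu(M)$.*

*(b) Some individually rational and strategyproof integer contract satisfies, for all $\mathbf n$ and $i$,*

$$W_i(\mathbf n,x(\mathbf n))\ge\Big(1-c_2\frac{\nu(M)}{n_{\min}}\Big)W_i(\mathbf n,H(\mathbf n)).$$

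For firms of comparable size, the two parts match up to constant factors. For the power laws above,

$$\nu(M)\sim M^{(1+\beta)/(2+\beta)}.$$

The cost of indivisibility is thus polynomial in the cap, although rounding moves each allocation by less than one datapoint.

For example, take two firms with $P(t)=t/(t+1)$, $r=1$, $P_\varnothing=0$ and $M=20000$. If both hold at most $400$ datapoints, no strategyproof contract lets them exchange a single one (see the proof of part (a)). This holds even when their endowments are equal, in which case $H$ needs no rounding at all.

## 4 Approximate strategyproofness

We now remove the cap and measure manipulability on the scale used by CGL.

**Definition 5.** An integer contract has **exponent** $c\ge0$ if, for all $i$, all $\mathbf n$ with $n_{\min}\ge2$ and all $\hat{\mathbf n}\le\mathbf n$,

$$\frac{u_i(\mathbf n+x(\hat{\mathbf n}))}{u_i(\mathbf n+x(n_i,\hat{\mathbf n}_{-i}))}\le\Big(\frac{P(n_{\min})}{P(n_{\min}-1)}\Big)^c.$$

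Proposition 6 of CGL states that, for concave $P$, every rounding of $H$ has exponent $4r+2$.

**Theorem 5.**

*(a) If $P$ is concave, $X^{1,1}$ is Pareto-optimal and has exponent $2r$.*

*(b) If $P$ is regular, $m=2$ and $P_\varnothing=0$, every integer contract with exponent $c<r^2/(4r+4)$ has $x(n,n)=\mathbf 0$ for all large $n$. In particular, it is not Pareto-optimal.*

*(c) If $P$ is regular, every individually rational integer contract with exponent $c$ satisfies $x_i(\mathbf n)\le2c/(r+2)$ for all firms and endowments. For $c=4r+2$, this gives $x_i(\mathbf n)\le7$.*

In the markets of part (b), the dependence on $n_{\min}$ in the bound of CGL is therefore optimal among all Pareto-optimal contracts. For $r\ge1$, the best exponent lies between $r/8$ and $2r$.

Part (c) identifies what rounding gives up. For regular $P$, every rounding of $H$ sometimes leaves a firm worse off than with no sharing. Repairing this while keeping any finite exponent reduces sharing to a bounded number of datapoints.

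## 5 Ex post incentives

The previous lower bounds use competitors who themselves hide data. We now require truthfulness only against truthful competitors.

**Theorem 6.** *Fix $m\ge2$, $r>0$ and $P_\varnothing\ge0$. The following are equivalent:*

1. *For every concave $P$, some integer contract is Pareto-optimal, individually rational and ex post incentive compatible.*
2. *$m=2$ and $r\le1$.*

Each counterexample uses at most three endowments, whose entries can be made arbitrarily large by a suitable choice of $P$. The positive case uses a variable-price version of the one-for-one exchange of Brânzei et al. (2018).

**Definition 6.** Let $m=2$. Let $\pi(N_1,N_2)$ be the least integer $k\ge1$ with $u_1(N_1+k,N_2+1)\ge u_1(N_1,N_2)$, or $\infty$ if there is none. The **step contract** allocates nothing if a declaration is $0$. Otherwise, label the firms so that firm 1 declares $a$ and firm 2 declares $b\le a$, and set

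$$Y_0=0,\qquad Y_{y+1}=Y_y+\pi(a+Y_y,b+y),\qquad t=\max\{y:Y_y\le b\},$$

where infinite terms stay infinite. Firm 1 receives $Y_t$ datapoints and firm 2 receives $t$.

In words, the smaller firm buys datapoints one at a time, at the lowest price that the larger firm accepts, until it can no longer pay. If $a=b$, all prices equal $1$ by Lemma 1(ii), so the labelling does not matter.

The step contract favors the smaller firm. In some markets this is forced, and the equal-gain property of $H$ cannot be kept even approximately.

**Proposition 7.** *Let $m=2$, and fix $r$, $P_\varnothing$, $\omega>0$ and an integer $J\ge1$. There is a concave $P$ such that, at $\mathbf n=(2J+1,J)$, every Pareto-optimal and ex post incentive compatible integer contract satisfies $0<W_1(\mathbf n,x(\mathbf n))\le\omega\,W_2(\mathbf n,x(\mathbf n))$.*

## 6 Conclusions

Rounding changes profits very little, but it changes drastically which guarantees a contract can offer. Exact strategyproofness requires a cap on endowments. For regular precision and individually rational contracts, it also requires datasets that are polynomially large in that cap. Under ex post incentives, Pareto-optimality and individual rationality can be guaranteed for all concave precision functions only in duopolies with $r\le1$.

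Our results have several **limitations**. First, they concern deterministic contracts and say nothing about lotteries. Second, the profitable deviations behind Theorems 2 and 4 can be very small, so these theorems do not conflict with the experiments of CGL. Third, Theorem 4 does not settle markets with firms on both sides of the critical size. Fourth, Theorem 5 does not give the exact optimal exponent, and its two bounds have different orders as $r\to0$. Finally, the counterexamples in Theorem 6 use tailored precision functions, so particular learning curves may admit ex post contracts for more firms.

## A Proofs of Sections 2 and 3

**Proof of Lemma 1.** Part (i) holds because $s_i$ and $P(N_i)$ both increase with $N_i$, while $s_i$ decreases with $N_j$.

Let $\Lambda$ be the ratio of the market-share denominators at $\mathbf N'$ and $\mathbf N$, and write $s_j=s_j(\mathbf N)$. Then

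$$\log\frac{u_i(\mathbf N')}{u_i(\mathbf N)}=(r+1)g_i-\log\Lambda,\qquad\Lambda=\sum_js_je^{rg_j}+1-\sum_js_j.$$

Part (ii) follows from $\Lambda\le e^{r\bar g}$, and part (iii) from Jensen's inequality.

In (iv), the hypothesis gives $g_j\ge(\log\Lambda)/(r+1)$ for all $j$, so it suffices to show $\Lambda>1$. If $\Lambda<1$, the formula for $\Lambda$ gives $\Lambda\ge\Lambda^{r/(r+1)}$, which is false. If $\Lambda=1$, all $g_j$ are non-negative, and the formula forces them all to vanish, so $\mathbf N'=\mathbf N$. ∎

When the competitors' endowments tend to infinity, the profit of a firm holding $t$ datapoints tends to the strictly increasing function

$$U(t)=\frac{P(t)^{r+1}}{P(t)^r+(m-1)P_\infty^r+P_\varnothing}.$$

The next lemma treats the opposite limit.

**Lemma 8.** *Fix $i$ and positive $\mathbf n_{-i}$. For all large $a$, every $\mathbf z\in\mathbb Z_{\ge0}^m$ with $\mathbf z_{-i}\ne\mathbf 0$ satisfies $W_i((a,\mathbf n_{-i}),\mathbf z)<0$.*

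*Proof.* Let $R=\sum_{j\ne i}P(n_j)^r+P_\varnothing$ and $\epsilon=\min_{j\ne i}\big(P(n_j+1)^r-P(n_j)^r\big)>0$. After sharing, the profit of $i$ is at most $P_\infty^{r+1}/(P_\infty^r+R+\epsilon)$. Its profit before sharing tends to $P_\infty^{r+1}/(P_\infty^r+R)$ as $a\to\infty$. ∎

**Proof of Theorem 2.** Let $x$ be strategyproof. Suppose that firm $i$ holds $a\ge a'$ datapoints, and that the others declare $\hat{\mathbf n}_{-i}$ while their endowments tend to infinity. In the limit, strategyproofness gives $U(a+x_i(a,\hat{\mathbf n}_{-i}))\ge U(a+x_i(a',\hat{\mathbf n}_{-i}))$. Hence $x_i$ is non-decreasing in $\hat n_i$.

We prove $x(\hat{\mathbf n})=\mathbf 0$ by induction on the size of $Z=\{j:\hat n_j>0\}$. If $Z$ is empty, this follows from feasibility.

Otherwise fix $i\in Z$ and $a\ge\hat n_i$, and put $\mathbf z=x(a,\hat{\mathbf n}_{-i})$. Let the true endowment be $n_i=a$ and $n_j=\max(\hat n_j,1)$ for $j\ne i$. Every firm in $Z$ is then truthful, and by induction it can obtain the allocation $\mathbf 0$ by declaring $0$. Therefore

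$$W_j(\mathbf n,\mathbf z)\ge0\quad\text{for all }j\in Z.\tag{2}$$

For large $a$, Lemma 8 and (2) give $\mathbf z_{-i}=\mathbf 0$. Then $z_i=0$ as well. This follows from feasibility if $Z=\{i\}$, and otherwise from Lemma 1(i) and (2) applied to another member of $Z$. By monotonicity, $x_i(\hat{\mathbf n})=0$.

Now take $a=\hat n_i$ in (2). Firm $i$ receives nothing and does not lose, so by Lemma 1(i) no other firm receives anything. ∎

Proposition 3 and Theorem 5(a) both rest on the following estimate.

**Lemma 9.** *Let $P$ be concave. Suppose that under $X^{B,L}$, against some $\hat{\mathbf n}_{-i}\le\mathbf n_{-i}$, firm $i$ strictly profits from a lie that changes the allocation from $\mathbf z$ to $\mathbf z'$. Then $n_{\min}\ge L$ and*

$$\log\frac{u_i(\mathbf n+\mathbf z')}{u_i(\mathbf n+\mathbf z)}\le2r\delta-\max(0,\eta-\delta),$$

*where $\delta=f(n_{\min}+1)-f(n_{\min})$ and $\eta=f(n_{\max})-f(n_{\max}-B)$.*

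*Proof.* All entries of $(n_i,\hat{\mathbf n}_{-i})$ are at least $L$, since otherwise $\mathbf z=\mathbf z'=\mathbf 0$. Let $(a,T,\ell)$ and $(a',T',\ell')$ be the parameters under the truth and under the lie. If the lie is below $L$, set $(a',T',\ell')=(a,0,0)$.

In all cases $a'\le a$, $T'\le T$ and $a+T\le n_{\max}$. Also $z'_j=k(\hat n_j,\ell')$ for $j\ne i$, and $z'_i\le\min(T',k(n_i,\ell'))$. If $a'<a$, then $n_i=a$ and $z_i=T$.

Suppose that $\ell'\ge\ell$. Then every competitor receives weakly more under the lie. If $\ell'=\ell$, then $z'_i\le z_i$. If $\ell'>\ell$, then $a'<a$, so $z_i=T\ge z'_i$. In both cases the lie is not profitable.

Hence $\ell'<\ell$ and $\mathbf z'\le\mathbf z$. By concavity, $T'=T$ would give $\ell'\ge\ell$, so $T'\le T-B$. Let $g_j=f(n_j+z_j)-f(n_j+z'_j)\ge0$.

One datapoint raises $f$ by at most $\delta$ for any firm. So $f(n_i+z_i)-f(n_i)\ge\ell-\delta$, while $f(n_i+z'_i)-f(n_i)\le\ell'$. This gives

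$$g_i\ge\ell-\ell'-\delta.$$

For $j\ne i$ with $z_j>z'_j$, concavity and the definition of $k$ give

$$g_j\le\delta+f(\hat n_j+z_j)-f(\hat n_j+z'_j+1)\le\delta+\ell-\ell'\le g_i+2\delta.$$

By Lemma 1(ii) with $\bar g=g_i+2\delta$,

$$\log\frac{u_i(\mathbf n+\mathbf z)}{u_i(\mathbf n+\mathbf z')}\ge g_i-2r\delta.$$

It remains to show that $g_i\ge\eta-\delta$. Note that $f(a+T)-f(a+T-B)\ge\eta$. If $a'=a$, this gives $\ell-\ell'\ge\eta$, which suffices. If $a'<a$, then $n_i=a$, $z_i=T$ and $z'_i\le T-B$, so $g_i\ge\eta$. ∎

**Proof of Proposition 3.** If $n_{\min}\ge L$, condition (1) and concavity give $\eta\ge(2r+1)\delta$. By Lemma 9, no lie is strictly profitable. Since declaring $0$ yields the allocation $\mathbf 0$, the contract is also individually rational.

Now let $n_{\min}\ge L$ and let all firms be truthful. Put $\epsilon=B/n_{\min}$, $T^*=n_{\max}-a$ and $\ell^*=f(n_{\max})-f(a)$. Since $T^*\ge(m-1)n_{\min}$, we have $T\ge T^*-(m-1)B\ge(1-\epsilon)T^*$. By concavity,

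$$\ell\ge(1-\epsilon)\ell^*,\qquad(r+1)\delta\le\eta\le\frac B{T^*}\,\ell^*\le\epsilon\ell^*.$$

Let $\sigma=\sum_js_j(\mathbf n)$ and $G(\lambda)=(r+1)\lambda-\log(\sigma e^{r\lambda}+1-\sigma)$. On $\mathbb R_+$, the function $G$ is concave and increasing, with $G(0)=0$ and $G(\lambda)\ge\lambda$.

Under $H$, every firm gains $G(\ell^*)$. Under the block contract, $f$ rises by an amount in $[\ell-\delta,\ell]$ for every firm. So every firm gains at least

$$G(\ell)-(r+1)\delta\ge(1-\epsilon)G(\ell^*)-\epsilon G(\ell^*).\qquad∎$$

**Proof of Theorem 4.** Write $\nu=\nu(M)$.

(a) Every market share is at least $s_0=P(1)^r/(m+P_\varnothing)$. Let $c_1=rs_0/((r+1)m)<1/4$, and suppose that $a=\max_jn_j\le c_1\nu$. Then $a+1\le\nu$, so $\varphi(a+1)\ge\nu\varphi(M)$. It follows that

$$(r+1)(m-1)\,a\,\varphi(M)<r\,s_0\,\varphi(a+1).\tag{3}$$

We claim that $x(M,\mathbf n_{-i})=\mathbf 0$ for every $i$. Otherwise, by individual rationality and Lemma 1(iv), every firm receives a datapoint at the endowment $(M,\mathbf n_{-i})$. In the notation of Lemma 1, this gives $g_j\ge\varphi(a+1)$ for $j\ne i$, while feasibility gives $g_i\le(m-1)a\varphi(M)$. By Lemma 1(iii) and (3), firm $i$ loses, which is a contradiction.

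Suppose now that $x(\mathbf n)\ne\mathbf 0$, and let $i$ be a firm that receives the most. Let all firms truly hold $M$ datapoints, and let the competitors of $i$ declare $\mathbf n_{-i}$. Telling the truth gives $i$ zero gain. Declaring $n_i$ gives it a positive gain, by Lemma 1(ii) with $\bar g=g_i$. This contradicts strategyproofness.

In the numerical example of Section 3.1, all shares are at least $1/3$ and $\varphi(t)=1/(t(t+1))$. With $s_0=1/3$, inequality (3) reads $6a(a+1)(a+2)<M(M+1)$. This holds for $a\le400$ and $M=20000$.

(b) Let $B=L=\lceil(2r+1)m^\kappa\nu\rceil$ and $c_2=4(2r+1)m^\kappa$, so that $2B\le c_2\nu$. When $n_{\min}<B$ the claimed lower bound is negative. In particular, if $B>M$ the null contract suffices. Otherwise, regularity gives

$$f(mM)-f(mM-B)\ge B\varphi(mM)\ge(2r+1)\nu\varphi(M)=(2r+1)\varphi(\nu)\ge(2r+1)\varphi(L).$$

So (1) holds, and Proposition 3 applies. ∎

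## B Proofs of Section 4

We first give a quantitative form of the monotonicity used in Theorem 2.

**Lemma 10.** *Let $P$ be regular and let $x$ have exponent $c$. For $a\ge\max(a',2)$, put $k=x_i(a,\hat{\mathbf n}_{-i})$ and $k'=x_i(a',\hat{\mathbf n}_{-i})$. Then*

$$k'-k\le\frac{2c}{r+2}\Big(\frac{a+k'}{a-1}\Big)^\kappa.$$

*Proof.* Assume $k'>k$. Let firm $i$ hold $a$ datapoints and let the other endowments tend to infinity, so that $n_{\min}=a$. In the limit,

$$\log U(a+k')-\log U(a+k)\le c\big(f(a)-f(a-1)\big)\le c\,\varphi(a-1).$$

We have $(\log U)'(t)=\big(1+r(1-s)\big)\varphi(t)$, where $s=U(t)/P(t)\le1/2$. The left side is therefore at least $(1+r/2)(k'-k)\varphi(a+k')$. Regularity bounds $\varphi(a-1)/\varphi(a+k')$ by $((a+k')/(a-1))^\kappa$. ∎

**Proof of Theorem 5.**

(a) Under $X^{1,1}$ a largest firm receives all the data, so the allocation is Pareto-optimal by Lemma 1(iv). The exponent follows from Lemma 9, since $\delta\le f(n_{\min})-f(n_{\min}-1)$.

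(b) Suppose that $x(n,n)\ne\mathbf 0$ for infinitely many $n$. By symmetry, we may assume that $x_1(n,n)\ge1$ along a sequence $n\to\infty$. All $o(1)$ terms refer to this sequence. Put

$$\delta=f(n+1)-f(n),\qquad\tau=\frac r{2(r+1)},\qquad k_a=x_1(a,n)\le n,\qquad\ell_a=f(a+k_a)-f(a).$$

We have $\ell_n\ge\delta$, and $\ell_a\to0$ as $a\to\infty$ with $n$ fixed. Let $a>n$ be the first integer with $\ell_a\le\tau\delta$.

We claim that $\ell_a=(\tau-o(1))\delta$. Since $2c/(r+2)<1/2$, Lemma 10 gives

$$k_{a-1}-k_a\le\frac12\Big(1+\frac{k_{a-1}+1}{a-1}\Big)^\kappa\le3^\kappa.$$

If $k_a<k_{a-1}$, the first inequality also forces $k_{a-1}+1\ge(2^{1/\kappa}-1)n$. In every case, then, $k_a\ge(1-o(1))k_{a-1}$. By concavity and regularity,

$$\ell_a\ge(1-o(1))\big(f(a+k_{a-1})-f(a)\big)\ge(1-o(1))(1-1/a)^\kappa\,\ell_{a-1}.$$

As $\ell_{a-1}>\tau\delta$, the claim follows.

At the endowment $(a,n)$, both precisions tend to $P_\infty$, so both shares are $1/2+o(1)$. We apply Lemma 1(iii) to the truthful outcome.

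- If $x_2(a,n)=0$, the gain of firm 2 is at most $\big(-r\tau/2+o(1)\big)\delta$.
- If $x_2(a,n)\ge1$, the gain of firm 1 is at most $\big((1+r/2)\tau-r/2+o(1)\big)\delta$.

Both bounds equal $\big(-r^2/(4r+4)+o(1)\big)\delta$. On the other hand, either firm secures a non-negative gain by declaring $0$. Exponent $c$ thus requires both truthful gains to be at least $-c(f(n)-f(n-1))$, which is $-(c+o(1))\delta$ by regularity. This contradicts $c<r^2/(4r+4)$.

(c) Fix $\mathbf n$ and $i$. Individual rationality, Lemma 8 and Lemma 1(iv) give $x(a,\mathbf n_{-i})=\mathbf 0$ for all large $a$. Apply Lemma 10 with $a'=n_i$ and let $a\to\infty$ to obtain $x_i(\mathbf n)\le2c/(r+2)$. Finally, $2(4r+2)/(r+2)<8$. ∎

## C Proofs of Section 5

For two firms, put $p=P(N_1)$, $p'=P(N_1+k)$ and $\lambda=p'/p$. Put also $R=P(N_2)^r+P_\varnothing$ and $R'=P(N_2+1)^r+P_\varnothing$. Clearing denominators shows that $u_1(N_1+k,N_2+1)\ge u_1(N_1,N_2)$ if and only if

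$$R'-R\le(\lambda^{r+1}-1)R+(\lambda-1)(p')^r.\tag{4}$$

**Lemma 11.** *If $P$ is concave and $r\le1$, then each $Y_y$ is non-decreasing in $a$ and non-increasing in $b$.*

*Proof.* Fix $k$. As $N_2$ grows, $R$ increases, and $R'-R$ does not increase because $P^r$ is concave. The last term of (4) equals $\lambda(p')^{r-1}(p'-p)$. As $N_1$ grows, none of $\lambda$, $(p')^{r-1}$ and $p'-p$ increases. Hence $\pi$ is non-decreasing in $N_1$ and non-increasing in $N_2$. The claim follows by induction on $y$. ∎

The next lemma reduces profit comparisons to linear ones.

**Lemma 12.** *Let $h:\mathbb R_+\to\mathbb R_+$ be bounded, concave and strictly increasing, and let $P=\frac12+\epsilon h$. Define*

$$\theta=\frac r{(r+1)(m+2^rP_\varnothing)}<\frac1m,\qquad\gamma_j=h(n_j+z_j)-h(n_j),\qquad v_i=\gamma_i-\theta\sum_j\gamma_j.$$

*Then $W_i(\mathbf n,\mathbf z)=2(r+1)\epsilon\,v_i+O(\epsilon^2)$ as $\epsilon\to0$.*

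*Proof.* Up to $O(\epsilon^2)$, we have $f=-\log2+2\epsilon h$, and the market-share denominator is $2^{-r}\big(m+2^rP_\varnothing+2r\epsilon\sum_jh(N_j)\big)$. Take logarithms and subtract the values at $\mathbf n$ from those at $\mathbf n+\mathbf z$. ∎

Consequently, given finitely many endowments and their feasible allocations, every strict inequality between values of $v_i$ also holds for $W_i$ once $\epsilon$ is small. In particular, individual rationality implies $v_i\ge0$. We always choose $\epsilon$ this small. We specify $h$ only on the relevant range, and extend it to a bounded, concave and strictly increasing function.

**Proof of Theorem 6.**

**Part 1: the step contract works for $m=2$ and $r\le1$.** Let the endowment be $(a,b)$ with $a\ge b$. Since $Y_y\ge y$, we have $t\le b\le a$, so the allocation is feasible.

*Both firms weakly gain at every step.* For firm 1 this is the definition of $\pi$. For firm 2, consider a step from $N_1=a+Y_y\ge N_2=b+y$ at price $k$, and let $\delta=f(N_2+1)-f(N_2)$. Then $f(N_1+k-1)-f(N_1)<\delta$, since otherwise Lemma 1(ii) would make the price $k-1$ acceptable. By concavity, $f(N_1+k)-f(N_1)\le2\delta$. By Lemma 1(ii), firm 2 gains at least $(r+1)\delta-2r\delta\ge0$. In particular, the contract is individually rational.

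*Pareto-optimality.* The stopping rule $Y_{t+1}>b$ gives

$$u_1(a+b,\,b+t+1)<u_1(a+Y_t,\,b+t).\tag{5}$$

By Lemma 1(iv), a dominating allocation would have $z_2\ge t+1$. Since $z_1\le b$, this contradicts (5).

*Lies by firm 2.* Declaring $0$ yields no sharing. Declaring $b'$ with $1\le b'<b$ yields some allocation $(Y'_y,y)$, where $Y_y\le Y'_y\le b'$ by Lemma 11. Thus $y\le t$. Firm 2 weakly prefers $(Y_t,t)$ to $(Y_y,y)$, and the latter to $(Y'_y,y)$.

*Lies by firm 1.* Suppose that declaring $a'<a$ yields $(z,y)$. Then $z\le b$, and also $z\le Y_y$. The latter follows from Lemma 11 if $a'\ge b$. If $a'<b$, firm 1 becomes the smaller firm, so $z\le y\le Y_y$. If $y\le t$, firm 1 weakly prefers $(Y_t,t)$ to $(Y_y,y)$, and hence to $(z,y)$. If $y>t$, the lie is unprofitable by (5).

**Part 2: a counterexample for $m=2$ and $r>1$.** Fix any integer $b\ge2$. By strict convexity we can choose $w$ with

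$$b^r-(b-1)^r<w<(b+1)^r-b^r.$$

For a large integer $a$, let $\zeta=w(2a)^{-r}/\big((r+1)P_\varnothing+2^{-r}\big)$ and

$$2P(t)=\begin{cases}t/a,&t\le a,\\ 1+\zeta(t-a),&a\le t\le a+1,\\ 1+\zeta+\zeta^2(1-e^{a+1-t}),&t\ge a+1.\end{cases}$$

Since $r>1$, we have $\zeta=o(1/a)$ as $a\to\infty$. So $P$ is a concave precision function for large $a$.

Take $N_1=a$ and $N_2=d\in\{b-1,b\}$. Uniformly in $k\ge1$, we have $\lambda=1+\zeta+O(\zeta^2)$. The right side of (4) is then $(w+o(1))(2a)^{-r}$, while the left side is $((d+1)^r-d^r)(2a)^{-r}$. Moreover, if firm 2 holds $d$ and receives at least one datapoint, its profit is multiplied by at least $(1+1/d)^{r+1}-o(1)>1$, whatever firm 1 receives.

Let $x$ be individually rational and Pareto-optimal. At $(a,b)$, inequality (4) fails for every $k$, so $x(a,b)=\mathbf 0$ by Lemma 1(i) and (iv). At $(a,b-1)$, the allocation $(1,1)$ dominates $\mathbf 0$, so $x_2(a,b-1)\ge1$ by Lemma 1(iv). Hence firm 2, holding $b$, profits from declaring $b-1$.

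**Part 3: a counterexample for $m\ge3$ and any $r>0$.** We use Lemma 12, where now $\theta<1/3$. Let $q=m-2$ and $\xi=\theta^2/2$. Fix any integer $d\ge3$, and for a large integer $K$ put

$$b=K+2-qd,\qquad A=\frac{(1-2\theta)K-\xi}{q\theta}.$$

Since $m\theta<1$, we have $(1-2\theta)/(q\theta)>1$. So for large $K$ we have $b\ge d+3$, $A\ge K+2$ and $\theta A>3$. Let $h(0)=0$, and let $h$ have slope $A$ on $[0,b-1]$, slope $1+\theta$ on $[b-1,b]$, and slope $1$ on $[b,2b+qd]$. Consider three endowments.

| Endowment | Largest feasible $z_1$ | Largest feasible $z_2$ |
|---|---|---|
| $\mathbf n=(b,b,d,\dots,d)$ | $K+2$ | $K+2$ |
| $\mathbf n'$: as $\mathbf n$, but firm 3 holds $d-2$ | $K$ | $K$ |
| $\mathbf n''$: as $\mathbf n$, but firm 2 holds $b-1$ | $K+1$ | $K+2$ |

For an allocation with all entries positive, write $\gamma_1=K+\alpha_1$, $\gamma_2=K+\alpha_2$ and $\sum_{j\ge3}\gamma_j=qA+\rho$. Here $\rho=0$ if every firm $j\ge3$ receives exactly one datapoint, and $\rho\ge A$ otherwise. The choice of $A$ gives

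$$v_1=\xi+(1-\theta)\alpha_1-\theta\alpha_2-\theta\rho,\qquad v_2=\xi+(1-\theta)\alpha_2-\theta\alpha_1-\theta\rho.\tag{6}$$

Suppose that $x$ has all three properties.

*Sharing takes place at all three endowments.* At $\mathbf n$ and $\mathbf n'$, the allocation $\mathbf y=(K,K,1,\dots,1)$ is feasible and has $v_1=\xi>0$. At $\mathbf n''$, the allocation $(K+1,K+1,1,\dots,1)$ is feasible and has $v_1=\xi+1-2\theta-\theta^2>0$. In each case $\gamma_j\ge\gamma_1$, and hence $v_j\ge v_1$, for all $j$. So $\mathbf 0$ is dominated. By Lemma 1(iv), $x$ gives every firm at least one datapoint at each of the three endowments.

*Firms $3,\dots,m$ receive exactly one datapoint.* For the allocation chosen by $x$ at any of these endowments, let $\mu=\min(\alpha_1,\alpha_2)\le2$. Individual rationality and (6) give

$$0\le\xi+(1-2\theta)\mu-\theta\rho.$$

Since $\theta A>3$, this forces $\rho=0$. It also gives $\mu\ge-\xi/(1-2\theta)>-1/6$.

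*Firm 3 forces $x(\mathbf n)=\mathbf y$.* At $\mathbf n$ and $\mathbf n'$, both $\alpha_1$ and $\alpha_2$ are integers, and hence non-negative. So $x(\mathbf n)\ge\mathbf y$, and feasibility gives $x(\mathbf n')=\mathbf y$. At $\mathbf n$, firm 3 can therefore obtain $\mathbf y$ by declaring $d-2$, without changing its own allocation. By Lemma 1(i), this is profitable unless $x(\mathbf n)=\mathbf y$.

*Firm 2 then profits from a lie.* Let $\mathbf z=x(\mathbf n'')$. At $\mathbf n''$ we have $\alpha_1\in\{0,1\}$ and $\alpha_2=z_2-K+\theta$, so $\mu>-1/6$ implies $z_2\ge K$. Suppose that $z_2=K$. Then (6) gives $v_1=\xi-\theta^2<0$ if $\alpha_1=0$, and $v_2=\xi-\theta^2<0$ if $\alpha_1=1$. Hence $z_2\ge K+1\ge z_1$.

Evaluated at the true endowment $\mathbf n$, the allocation $\mathbf z$ has $v_2\ge\xi+1-2\theta$, whereas $\mathbf y$ has $v_2=\xi$. So firm 2 profits from declaring $b-1$, which is a contradiction. ∎

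**Proof of Proposition 7.** We use Lemma 12, where $\theta<1/2$. Let $a=2J+1$. For small $\xi>0$, let $A=(1-\theta-\xi)/\theta$, so that $A>1$ and $\xi J<\theta A$. Let $h(0)=0$, with slope $A$ on $[0,a]$ and slope $1$ on $[a,a+J]$.

We show by induction that $x(a,b)=(b,b)$ for $1\le b\le J$. Recall that $x$ is individually rational because $m=2$. Write $x(a,b)=(z,y)$, where $z\le b$.

- If $y\ge z+1$, then $v_1\le(1-\theta)z-\theta A(z+1)=\xi z-\theta A<0$. Hence $y\le z$.
- If $z<b$, then $(z+1,y+1)$ is feasible, raises $v_1$ by $\xi$ and raises $v_2$ by $\xi+A-1$. By Pareto-optimality, $z=b$.
- By declaring $b-1$, firm 2 receives at least $b-1$ datapoints while firm 1 receives only $b-1$. This holds by induction, or by feasibility when $b=1$. By Lemma 1(i), the lie is profitable unless $y=b$.

At $(a,J)$ we therefore have $v_1=J\xi$ and $v_2=J(\xi+A-1)$. As $\xi\to0$, $A-1$ tends to $(1-2\theta)/\theta>0$, so $v_1/v_2\to0$. Choosing first $\xi$ and then $\epsilon$ small enough proves the claim. ∎
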